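# A CONVERSE OF THE LÖWNER–HEINZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Lim [11] based their analysis of the penalized generalized Fischer–Burmeister function on the Löwner–Heinz inequality. We determine the cones on which this inequality can hold. Suppose that the cone of a complete order unit space has an order preserving $p$-th root for one $p>1$, where a root is only required to obey the affine upper and lower bounds of $t^{1/p}$. We prove that the space is then a JB-algebra; in finite dimensions, the cone is symmetric. The same follows if the cone carries a jointly concave mean that reduces to a nonlinear scalar mean on proportional pairs. No product, transitivity, self-duality or continuity is assumed. The proof rests on a linearity theorem for vector fields with order preserving flows.

## 1. INTRODUCTION

Let $K$ be a closed convex cone in a Euclidean space $V$, with dual cone $K^*$, and write $x\le y$ for $y-x\in K$. The complementarity problem for a mapping $T:V\to V$ asks for a vector $x$ with

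$$x\in K,\qquad T(x)\in K^*,\qquad \langle x,T(x)\rangle=0. \tag{1.1}$$

When $K$ is the cone of squares of a Euclidean Jordan algebra, (1.1) is studied through the generalized Fischer–Burmeister (FB) function and its penalized version,

$$\phi_p(a,b)=a+b-(|a|^p+|b|^p)^{1/p},\qquad \psi_p(a,b)=\phi_p(a,b)+a_+b_+ , \tag{1.2}$$

where $p>1$; see [11, 16, 23]. For the second-order cone, Kum and Lim [11] proved that both are complementarity functions, and that the merit function of $\psi_p$ has bounded level sets when $T$ is an $R_{01}$-function. They used trace inequalities such as

$$\operatorname{tr}(|a|^p+|b|^p)^{1/p}\le \operatorname{tr}|a|+\operatorname{tr}|b|, \tag{1.3}$$

the Löwner–Heinz inequality

$$0\le x\le y\ \Longrightarrow\ x^{1/p}\le y^{1/p}, \tag{1.4}$$

and, with $z=a_-$, the orthogonality of the penalty term:

$$z\in K^*,\ \langle z,a_+\rangle=0\ \Longrightarrow\ \langle z,a_+b_+\rangle=0. \tag{1.5}$$

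Their proof of (1.3) uses nothing about the Euclidean norm beyond the triangle inequality. Moreover, the formulas (1.2) make sense on every proper cone (Examples 2.5 and 2.6). Kum and Lim proposed an extension to symmetric cones, where (1.4) is known [9, 14]. This raises the question of which cones support (1.4) or (1.5) at all.

We show that symmetric cones are the only ones. For (1.4) this is so however the root is defined, provided that it obeys the tangent and chord bounds of the scalar root. We call such a map a *lift* (Definition 2.3). Our main result, Theorem 3.7, states that each of the following holds on a complete order unit space if and only if the space is a JB-algebra.

* For some $p>1$, the function $t^{1/p}$ has an order preserving lift.
* Some nonaffine continuous function has a convex lift.
* On the interior $\Omega$ of the cone there is a jointly concave map $\Gamma$ such that, for a nonaffine function $f$,

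$$\Gamma(a,ta)=f(t)a\qquad(a\in\Omega,\ t>0). \tag{1.6}$$

Thus concave analogues of the parallel sum [2] and of the nonlinear Kubo–Ando means [10] can exist only in the Jordan setting. If a functional calculus is given in advance, (1.4) forces it to be the Jordan calculus. So does (1.5) when squaring is continuous (Theorem 3.8 and Corollary 3.9).

The classical characterization of Euclidean Jordan algebras is the Koecher–Vinberg theorem [4]. The closest earlier result is that JB-algebras are characterized by an order anti-isomorphism of $\Omega$ that is homogeneous of degree $-1$. It is due to Walsh [22] in finite dimensions and to Roelands and Tiersma [17] in general; see also [13]. Our maps satisfy the lift bounds instead, and need not be injective, surjective, homogeneous or continuous. Our proof does not use these theorems.

JB-algebras have also been characterized among spaces with a spectral theory, through compressions or through bilinearity of a product [1, 6]. The problem of obtaining bilinearity goes back to Segal's postulates for quantum observables [19], which do not imply it [15, 20]. Here both bilinearity and the Jordan identity are conclusions.

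## 2. ORDER UNIT SPACES AND JORDAN ALGEBRAS

The basic facts below can be found in [1, 5]. Throughout, $V\ne\{0\}$ is a *complete order unit space*. This is a real Banach space with a closed pointed convex cone $K$ and an element $e\in K$ such that

$$\|x\|=\inf\{\lambda>0:-\lambda e\le x\le\lambda e\}.$$

Every proper cone in a finite-dimensional space, with any interior point $e$, is an example. Put $\Omega=\operatorname{int}K$, and write $x<y$ for $y-x\in\Omega$. Convexity of a map into $V$ refers to the order $\le$.

A *state* is a positive linear functional $\rho$ with $\rho(e)=1$. The states form a weak* compact convex set $S$, whose extreme points are called *pure*. Set

$$m(x)=\min_{\rho\in S}\rho(x),\qquad M(x)=\max_{\rho\in S}\rho(x),\qquad W(x)=[m(x),M(x)].$$

Both extrema are attained at pure states, and $\|x\|=\max\{M(x),-m(x)\}$. We have $x\in K$ if and only if $m(x)\ge0$, and $x\in\Omega$ if and only if $m(x)>0$. The following property of pure states is standard.

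**Lemma 2.1.** *If $\rho$ is pure and $\rho(x),\rho(y)<\lambda$, then there is $z\ge x,y$ with $\rho(z)<\lambda$.*

*Proof.* The function $N(u,v)=\inf\{\rho(z):z\ge u,v\}$ is sublinear on $V\times V$. By the Hahn–Banach theorem there are linear functionals with $\rho_1(u)+\rho_2(v)\le N(u,v)$ and equality at $(x,y)$. Since $N\le0$ on $(-K)\times(-K)$ and $N(u,u)=\rho(u)$, they are positive and have sum $\rho$. Purity gives $\rho_1=\theta\rho$ with $0\le\theta\le1$. Hence $N(x,y)=\theta\rho(x)+(1-\theta)\rho(y)<\lambda$. ∎

We call $V$ a *JB-algebra* if it has a commutative bilinear product with identity $e$ such that

$$x(x^2y)=x^2(xy),\qquad 0\le x^2\le\|x\|^2e. \tag{2.7}$$

This agrees with the usual definition, and $K$ is then the cone of squares [1, Chapter 1]. Finite-dimensional JB-algebras are exactly the Euclidean Jordan algebras, and their cones $\Omega$ are exactly the symmetric cones.

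In a JB-algebra put $L(x)y=xy$, $P(x)=2L(x)^2-L(x^2)$ and $2P(x,y)=P(x+y)-P(x)-P(y)$. Then $P(x)K\subset K$. For $z,s\in\Omega$, the map $P(z)$ is an order automorphism, $P(P(z)b)=P(z)P(b)P(z)$, and $(P(z)s)^{-1}=P(z)^{-1}s^{-1}$. We need the Jordan forms of three classical operator inequalities.

**Lemma 2.2.** *Let $V$ be a JB-algebra.*

(i) *The inequality (1.4) holds for every $p>1$.*

(ii) *(Kadison's inequality) If $\Phi:C[\alpha,\beta]\to V$ is linear and positive with $\Phi(1)=e$, then $\Phi(g^2)\ge\Phi(g)^2$.*

(iii) *The map $(s,b)\mapsto P(b)s^{-1}$ is convex on $\Omega\times V$.*

*Proof.* By the Shirshov–Cohn theorem for JB-algebras [5], two elements and $e$ generate a subalgebra isomorphic to a Jordan algebra of self-adjoint operators. So (i) follows from the operator case.

For $\Phi$ as in (ii), continuous $g,h$ and $b,w\in V$, we have

$$P(b)\Phi(g^2)-2P(b,w)\Phi(gh)+P(w)\Phi(h^2)\ge0. \tag{2.8}$$

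Indeed, the left side is a limit of sums $\sum_iP(g(t_i)b-h(t_i)w)\Phi(\chi_i)$, where $(\chi_i)$ is a partition of unity with $\chi_i$ supported near $t_i$. Taking $b=e$, $w=\Phi(g)$ and $h=1$ gives (ii).

Now let $\Phi$ be the functional calculus of $s$, with $g=t^{-1/2}$ and $h=t^{1/2}$. Then $P(b)s^{-1}\ge2bw-P(w)s$, with equality at $(s,b)=(e,w)$. The map in (iii) commutes with the action of each $P(z)$, $z\in\Omega$. It therefore has a supporting linear minorant at every point, and so it is convex. ∎

We return to a general $V$. For an open interval $I$ let $V_I=\{x:W(x)\subset I\}$. For an affine function $\ell(t)=\alpha t+\beta$ write $\ell(x)=\alpha x+\beta e$.

**Definition 2.3.** A *lift* of a continuous function $f:I\to\mathbb R$ is a map $F:V_I\to V$ such that, for all $x\in V_I$ and all affine $\ell$,

$$f\le\ell\text{ on }W(x)\ \Rightarrow\ F(x)\le\ell(x),\qquad f\ge\ell\text{ on }W(x)\ \Rightarrow\ F(x)\ge\ell(x).$$

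In particular, $F(\lambda e)=f(\lambda)e$ and $W(F(x))\subset f(W(x))$. Lifts are compatible with affine changes of the variable, multiplication by real constants and addition of affine functions.

Let $f_x$ be the affine function that agrees with $f$ at the endpoints of $W(x)$, taken constant if $W(x)$ is a point. For convex $f$, the definition says exactly that

$$f(\rho(x))\le\rho(F(x))\le f_x(\rho(x))\qquad(\rho\in S). \tag{2.9}$$

For concave $f$ these inequalities are reversed.

**Definition 2.4.** A *functional calculus* on $V$ assigns to each $x$ a positive linear map $f\mapsto f(x)$ from $C(W(x))$ to $V$. It must take $1$ to $e$ and the identity function to $x$, and satisfy $f(\ell(x))=(f\circ\ell)(x)$ for affine $\ell$. It has the *composition law* if $f(g(x))=(f\circ g)(x)$ for all $f,g\in C(\mathbb R)$.

In a functional calculus, $x\mapsto f(x)$ is a lift of $f$, and $\|f(x)\|\le\max_{W(x)}|f|$. The following examples show that these notions alone do not restrict the cone.

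**Example 2.5.** On every $V$, the formula

$$f(x):=f_x(x) \tag{2.10}$$

defines a functional calculus with the composition law (compare [15, 20]). Its square $x^2=(m(x)+M(x))x-m(x)M(x)e$ is continuous.

**Example 2.6.** Let $E$ be a Banach space, $V=\mathbb R\times E$, $K=\{(t,u):\|u\|_E\le t\}$ and $e=(1,0)$. Then (2.10) is the usual calculus with spectral values $t\pm\|u\|_E$, and

$$(t,u)^2=(t^2+\|u\|_E^2,\,2tu).$$

With $\operatorname{tr}(t,u)=2t$, the proof of (1.3) in [11, Proposition 3.6] applies for every $E$. This calculus comes from a JB-algebra if and only if $E$ is a Hilbert space.

## 3. MAIN RESULTS

We start with order automorphisms that need not be linear. The use of order ideals follows an idea of Kaplansky [8]; for related linearity theorems see [18].

**Lemma 3.1.** *Let $G:V\to V$ be a homeomorphism such that $x\le y$ if and only if $Gx\le Gy$. For each pure state $\rho$ there is a state $\sigma$ such that*

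$$\rho(Gx)=\rho\big(G(\sigma(x)e)\big)\qquad(x\in V).$$

*Proof.* Call a nonempty proper open set $C\subset V$ an *ideal* if it is downward closed and upward directed. Ideals are convex, and $G$ and $G^{-1}$ map ideals to ideals. By Lemma 2.1, the half-space $H(\sigma,\lambda)=\{x:\sigma(x)<\lambda\}$ is an ideal when $\sigma$ is pure.

We claim that every ideal $C$ is an intersection of such half-spaces. Given $y\notin C$, define $\varphi(\sigma)=\sup_{x\in C}\sigma(x-y)$ on $S$. This function is lower semicontinuous with values in $(-\infty,\infty]$. It is affine because $C$ is directed. A functional separating $y$ from $C$ is positive, since $C-K\subset C$. Thus $\min\varphi\le0$. The minimizers form a nonempty closed face of $S$, which contains a pure state $\sigma$. As $C$ is open, $C\subset H(\sigma,\sigma(y))$. This proves the claim.

A proper open convex set containing $H(\rho,\lambda)$ has the form $H(\rho,\lambda')$. So the ideals containing $H(\rho,\lambda)$ form a chain, and the same holds for $C_\lambda=G^{-1}H(\rho,\lambda)$. Nested half-spaces are defined by the same state. Hence all the half-spaces of pure states that contain $C_\lambda$ are defined by one state $\sigma$. Since the $C_\lambda$ are nested, $\sigma$ does not depend on $\lambda$. By the claim, whether $\rho(Gx)<\lambda$ depends only on $\sigma(x)$, for every $\lambda$. ∎

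**Definition.** A map $X:V\to V$ is *neutral* if

$$c\in K,\ \rho\in S,\ \rho(c)=0\ \Longrightarrow\ \rho(X(x+c))=\rho(X(x))\quad\text{for all }x\in V. \tag{3.11}$$

This says that $X$ and $-X$ are both quasimonotone in the sense of [21]. The bounded linear neutral maps are the order derivations of Connes [3]. Neutral maps form a vector space that is closed under pointwise limits, translations of the variable, and conjugation by linear order automorphisms.

**Lemma 3.2.** *Let $X$ be neutral, continuous and bounded on bounded sets. Assume that for each $R>0$ there is $C_R$ with*

$$\|X(x+\lambda e)-X(x)\|\le C_R|\lambda|\qquad(\|x\|,|\lambda|\le R). \tag{3.12}$$

*If $X(\lambda e)=\lambda X(e)$ for all real $\lambda$, then $X$ is linear, and $\exp(tX)$ is an order automorphism for every real $t$.*

*Proof.* Put $v=X(e)$. We first construct the flow of $X$.

If $w$ is a $C^1$ curve, then $M(w(t))$ is locally Lipschitz. At a point of differentiability its derivative is $\rho(w'(t))$, for any state with $\rho(w(t))=M(w(t))$. Indeed, $M(w(\cdot))-\rho(w(\cdot))$ has a minimum there. The same holds for $m$.

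Call a $C^1$ curve $u$ an $\varepsilon$-solution if $\|u'-X(u)\|\le\varepsilon$. If $\rho(u)=M(u)$, then (3.11) gives $\rho(X(u))=\rho(X(M(u)e))=M(u)\rho(v)$. Thus

$$|M(u)'|\le\|v\|\,|M(u)|+\varepsilon$$

almost everywhere, and likewise for $m(u)$. Gronwall's inequality bounds $u$ on bounded time intervals in terms of $\|u(0)\|$ and $\varepsilon$.

Let $u_1,u_2$ be $\varepsilon$-solutions and $\mu=M(u_1-u_2)$. If $\rho(u_1-u_2)=\mu$, then (3.11) gives $\rho(X(u_1))=\rho(X(u_2+\mu e))$. By (3.12), on each bounded time interval,

$$|\mu'|\le C|\mu|+2\varepsilon\quad\text{almost everywhere}, \tag{3.13}$$

where $C$ depends only on a bound for $u_1,u_2$. The same holds with $u_1,u_2$ interchanged.

By a locally Lipschitz partition of unity [12], there are locally Lipschitz maps $X_n$ with $\sup\|X_n-X\|\le1/n$. The solutions of $u'=X_n(u)$, $u(0)=x$, exist for all real times, by the bound above and the boundedness of $X_n$ on bounded sets. By (3.13) they converge locally uniformly to a solution of $u'=X(u)$.

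For $\varepsilon=0$, (3.13) gives uniqueness and locally Lipschitz dependence on $x$. It also shows that the sign of $\mu$ is constant. Therefore $X$ has a continuous flow $(G_t)_{t\in\mathbb R}$, and each $G_t$ satisfies the hypothesis of Lemma 3.1.

Fix $x,y$ and $R\ge\|x\|+\|y\|$. The map $(t,\lambda)\mapsto X(G_t(\lambda e))$ is uniformly continuous on $[-1,1]\times[-R,R]$. Hence

$$G_t(\lambda e)=\lambda(e+tv)+o(t)\quad\text{uniformly for }|\lambda|\le R.$$

Let $\rho$ be pure, and let $\sigma$ be given by Lemma 3.1 for $G_t$. For $\|z\|\le R$ we get

$$\rho(G_tz)=\sigma(z)(1+t\rho(v))+o(t),$$

with an error that is uniform in $\rho$ and $z$. The main term is linear in $z$. Taking the supremum over pure states gives

$$\|G_t(x+y)-G_tx-G_ty\|=o(t).$$

Dividing by $t$ yields $X(x+y)=X(x)+X(y)$. By continuity $X$ is linear, and $G_t=\exp(tX)$. ∎

**Theorem 3.3.** *There is at most one continuous neutral map $q:V\to V$ such that*

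$$q(x+\lambda e)=q(x)+2\lambda x+\lambda^2e,\qquad 0\le q(x)\le\|x\|^2e \tag{3.14}$$

*for all $x\in V$ and $\lambda\in\mathbb R$. If it exists, then $V$ is a JB-algebra with $x^2=q(x)$.*

*Proof.* The difference of two such maps is linear by Lemma 3.2. It is also $O(\|x\|^2)$, so it vanishes.

Given $q$, define

$$xy=\tfrac12\big(q(x+y)-q(x)-q(y)\big).$$

For fixed $x$, the map $L(x):y\mapsto xy$ is neutral and vanishes at $0$, and $x(y+\lambda e)=xy+\lambda x$. It is linear by Lemma 3.2. So the product is commutative, bilinear and bounded, with identity $e$. The map $q(x)-xx$ is additive and $O(\|x\|^2)$, whence $q(x)=x^2$.

It remains to prove the Jordan identity. Let $\mathfrak g$ be the space of bounded linear neutral maps. For $D,D_1\in\mathfrak g$, Lemma 3.2 shows that $\exp(tD)$ is an order automorphism. Differentiating $\exp(tD)D_1\exp(-tD)\in\mathfrak g$ gives $[D,D_1]\in\mathfrak g$.

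Take $D=[L(x),L(b)]$. Since $De=0$, the order automorphism $\exp(tD)$ fixes $e$. By uniqueness it commutes with $q$, so $D(y^2)=2y(Dy)$ for all $y$. With $y=x$ and $x^3=xx^2$, this reads

$$2x(x(xb))+x^3b=3x(x^2b). \tag{3.15}$$

We now take a bracket of quadratic vector fields, as in the Kantor–Koecher–Tits construction. Fix $b$ and set $Y(x)=2x(xb)-x^2b$. The derivatives

$$q'(x)=2L(x),\qquad Y'(x)=2L(xb)+2[L(x),L(b)]$$

belong to $\mathfrak g$. Let $Z(x)=q'(x)Y(x)-Y'(x)q(x)$. Since $q$ and $Y$ are quadratic,

$$Z'(x)=q'(Y(x))-Y'(q(x))+[q'(x),Y'(x)]\in\mathfrak g.$$

Integration along segments shows that $Z$ is neutral. By (3.15),

$$\tfrac12Z(x)=2x(x(xb))-2x(x^2b)-x^2(xb)+x^3b=x(x^2b)-x^2(xb).$$

Thus $Z$ vanishes on $\mathbb Re$. It is Lipschitz on bounded sets, so it is linear by Lemma 3.2. Being homogeneous of degree three, it is zero. This proves (2.7). ∎

**Proposition 3.4.** *A convex lift $q$ of $t^2$ on $\mathbb R$ is continuous and neutral, and satisfies (3.14). In particular, there is at most one.*

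*Proof.* The lift property gives $0\le q(x)\le\|x\|^2e$. The convex functions $\rho\circ q$ are therefore Lipschitz on each ball, uniformly in $\rho$. So $q$ is Lipschitz on bounded sets.

Let $c\in K$ and $\rho(c)=0$. For real $s$ we have $t^2\le s\|c\|t$ on $W(sc)$. Hence $q(sc)\le s^2\|c\|c$ and $\rho(q(sc))=0$. For $0<\theta<1$, convexity gives

$$\rho(q(x\pm c))\le(1-\theta)\,\rho\big(q(x/(1-\theta))\big)+\theta\,\rho(q(\pm c/\theta)).$$

Letting $\theta\to0$, we obtain $\rho(q(x\pm c))\le\rho(q(x))$ for all $x$. This proves neutrality.

Fix $\lambda$ and put $X(x)=q(x+\lambda e)-2\lambda x-\lambda^2e-q(x)$. This map is neutral and vanishes on $\mathbb Re$, so it is linear by Lemma 3.2. On $W(x+\lambda e)$ we have $0\le t^2-(2\lambda t-\lambda^2)\le\|x\|^2$. The lift property then gives $\|X(x)\|\le\|x\|^2$. Hence $X=0$. ∎

**Proposition 3.5.** *There is at most one lift $j:\Omega\to\Omega$ of $1/t$ such that*

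$$x<y\ \Longrightarrow\ j(y)\le j(x). \tag{3.16}$$

*If it exists, it is convex.*

*Proof.* Let $j,k$ be two such lifts, possibly equal. If $\rho(y)=m(y)$, then (2.9) gives $\rho(k(y))=M(k(y))=1/m(y)$. A second use of (2.9) gives $\rho(j(k(y)))=m(y)$. We claim that

$$k(x)<w\ \Longrightarrow\ j(w)\le x. \tag{3.17}$$

Put $z=j(w)$, let $\tau$ be pure, and let $\varepsilon>0$. By Lemma 2.1 there is $y$ with

$$y\ge x+\varepsilon e,\qquad y\ge(\tau(x)+\tau(z))e-z,\qquad \tau(y)<\tau(x)+2\varepsilon.$$

Then $k(y)\le k(x)<w$, so $z\le j(k(y))$. Choose $\rho$ with $\rho(y)=m(y)$. We get

$$\tau(x)+\tau(z)\le\rho(y)+\rho(z)\le2m(y)<2\tau(x)+4\varepsilon.$$

Thus $\tau(z)\le\tau(x)$ for every pure $\tau$, which proves (3.17).

Let $x<y$ and $w=k(x)+\varepsilon e$. By (3.17), $j(w)\le x<y$. By (3.17) for the pair $j,j$, it follows that $j(y)\le w$. Hence $j(y)\le k(x)$ whenever $x<y$.

For $\lambda>0$, the map $u\mapsto\lambda k(\lambda u)$ is another lift satisfying (3.16). Use it in place of $k$, with $\lambda>1$ and $x=y/\lambda$. This gives $j(y)\le\lambda k(y)$. Letting $\lambda\downarrow1$ and using symmetry, we get $j=k$.

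Uniqueness also yields $j(\lambda x)=j(x)/\lambda$. Together with (3.17), this gives

$$j(x)\le w\iff j(w)\le x\qquad(x,w\in\Omega). \tag{3.18}$$

Finally, let $x=\theta x_1+(1-\theta)x_2$ with $x_i\in\Omega$ and $0<\theta<1$. Let $\rho$ be pure and $r_i=\rho(j(x_i))>0$. By Lemma 2.1 there is $w\ge j(r_1x_1),j(r_2x_2)$ with $\rho(w)<1+\varepsilon$. By (3.18), $j(w)\le r_ix_i$. So $j(w)\le rx$, where

$$r=\Big(\frac{\theta}{r_1}+\frac{1-\theta}{r_2}\Big)^{-1}\le\theta r_1+(1-\theta)r_2.$$

Using (3.18) again, we have $j(x)\le rw$. Letting $\varepsilon\to0$ gives $\rho(j(x))\le\theta r_1+(1-\theta)r_2$. Thus $j$ is convex. ∎

In infinite dimensions, these uniqueness statements take the place of compactness.

**Proposition 3.6.** *Let $F_n$ be a lift of $f_n:I_n\to\mathbb R$. Assume that each compact subset of $I$ lies in $I_n$ for large $n$, and that $f_n\to f$ uniformly on it. Suppose that either*

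(a) *$I=\mathbb R$, $f(t)=t^2$, and each $F_n$ is convex; or*

(b) *$I=(0,\infty)$, $f(t)=1/t$, and each $F_n$ is order reversing.*

*Then $F_n$ converges pointwise in norm on $V_I$ to a lift of $f$ with the same property.*

*Proof.* The quotient $\widetilde V=\ell^\infty(V)/c_0(V)$ is a complete order unit space, with unit $[e]$ and

$$W([x_n])=[\liminf m(x_n),\ \limsup M(x_n)].$$

Choose a representative of each class, taking a constant sequence whenever possible. For a sequence of integers $k_n\to\infty$, define

$$\widetilde F([x_n])=[F_{k_n}(x_n)]$$

on $\widetilde V_I$, ignoring the finitely many undefined terms.

If $f\le\ell$ on $W([x_n])$ and $\varepsilon>0$, then $f_{k_n}\le\ell+\varepsilon$ on $W(x_n)$ for large $n$. The same holds for lower bounds. So $\widetilde F$ is a lift of $f$.

In case (a), the $F_n$ with $n$ large are uniformly bounded on each ball, and hence uniformly Lipschitz there. Thus $\widetilde F$ does not depend on the representatives, and it is convex. In case (b), $[x_n]<[y_n]$ implies $x_n\le y_n$ for large $n$, so $\widetilde F$ satisfies (3.16).

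By Propositions 3.4 and 3.5, applied in $\widetilde V$, the map $\widetilde F$ does not depend on $(k_n)$. For $x\in V_I$ it follows that $F_{k_n}(x)-F_{l_n}(x)\to0$ whenever $k_n,l_n\to\infty$. Hence $(F_n(x))$ is a Cauchy sequence. The required inequalities pass to the limit. ∎

We can now prove the main theorem.

**Theorem 3.7.** *For a complete order unit space $V$, the following are equivalent.*

(i) *$V$ is a JB-algebra with identity $e$ and cone of squares $K$.*

(ii) *For some $p>1$, the function $t^{1/p}$ on $(0,\infty)$ has an order preserving lift.*

(iii) *Some nonaffine $C^2$ function on an open interval has an order preserving lift.*

(iv) *Some nonaffine continuous function on an open interval has a convex lift.*

(v) *Some jointly concave map $\Gamma:\Omega\times\Omega\to V$ satisfies (1.6) with a nonaffine function $f$.*

*In finite dimensions, these conditions hold if and only if $\Omega$ is a symmetric cone.*

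*Proof.* Lemma 2.2 (i) gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. For (i) ⇒ (v), take the harmonic mean

$$\Gamma(a,b)=2\big(a-P(a)(a+b)^{-1}\big).$$

It is concave by Lemma 2.2 (iii), and $f(t)=2t/(1+t)$.

(iii) ⇒ (iv). We first note that lifts $F_1,F_2$ of increasing concave functions $f_1,f_2$ compose to a lift of $f_2\circ f_1$. Indeed, $\rho(F_2F_1x)\le f_2(f_1(\rho(x)))$. Let $\ell_1$ and $\ell_2$ be the chords of $f_1$ over $W(x)$ and of $f_2$ over $f_1(W(x))$. Then $F_2F_1x\ge\ell_2(\ell_1(x))$, and $\ell_2\circ\ell_1$ is the chord of $f_2\circ f_1$.

Let $f$ and its lift $F$ be as in (iii). Then $f$ is nondecreasing, and on some subinterval $f'>0$ and $f''\ne0$. Replacing $F(x)$ by $-F(-x)$ if necessary, we may assume that $f''<0$ there. After increasing affine changes of the variable and the value, we obtain an order preserving lift $G$ of an increasing concave function

$$g(t)=t-t^2+o(t^2)$$

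defined near $0$.

The map $G_n(x)=nG(x/n)$ lifts $g_n(t)=t-t^2/n+o(1/n)$, where the error is uniform on bounded sets. Up to this error, $g_n$ is an Euler step of size $1/n$ for $u'=-u^2$. So on each compact subset of $(-1,\infty)$, the $n$-fold iterate of $g_n$ is defined for large $n$ and converges uniformly to $t/(1+t)$.

Consequently, the maps

$$F_n(x)=e-G_n^{\circ n}(x-e)$$

satisfy Proposition 3.6 (b). Their limit is an order reversing lift of $1/t$, which is convex by Proposition 3.5.

(iv) ⇒ (i). Let $F$ be a convex lift of $f$. Then $f$ is convex. The map $F$ is locally bounded and convex, hence continuous. Let $\eta\ge0$ be a mollifier with small support. The bounds (2.9) are linear in $f$, so $\int F(x-se)\eta(s)\,ds$ is a convex lift of $f*\eta$ on a smaller interval.

We may therefore assume that $f$ is smooth and that $f''(t_0)>0$ at some point. The maps

$$F_n(x)=\frac{2n^2}{f''(t_0)}\Big(F(t_0e+x/n)-f(t_0)e-f'(t_0)x/n\Big)$$

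satisfy Proposition 3.6 (a). Hence $t^2$ has a convex lift. Proposition 3.4 and Theorem 3.3 give (i).

(v) ⇒ (iv). The function $f$ is concave, because $\Gamma(e,te)=f(t)e$. It suffices to show that the concave map $x\mapsto\Gamma(e,x)$ is a lift of $f$.

Let $0<\alpha<m(x)\le M(x)<\beta$, and put

$$c_1=\frac{\beta e-x}{\beta-\alpha}\in\Omega,\qquad c_2=\frac{x-\alpha e}{\beta-\alpha}\in\Omega.$$

The point $(e,x)$ is the midpoint of $(2c_1,2\alpha c_1)$ and $(2c_2,2\beta c_2)$. So $\Gamma(e,x)\ge f(\alpha)c_1+f(\beta)c_2$. Shrinking $[\alpha,\beta]$ to $W(x)$ gives $\Gamma(e,x)\ge f_x(x)$.

For the other bound, fix a state $\rho$ and a point $\lambda$ where $f$ is differentiable. By the Hahn–Banach theorem, the concave function $\rho\circ\Gamma$ has an affine majorant touching it at $(e,\lambda e)$. On the pairs $(a,\lambda a)$, this majorant must coincide with the linear function $f(\lambda)\rho(a)$. Hence there is a linear functional $\omega$ with

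$$\rho(\Gamma(a,b))\le f(\lambda)\rho(a)+\omega(b-\lambda a).$$

Put $b=ta$. Equality holds at $t=\lambda$, and differentiation there gives $\omega=f'(\lambda)\rho$. Thus

$$\rho(\Gamma(e,x))\le f(\lambda)+f'(\lambda)(\rho(x)-\lambda).$$

Letting $\lambda\to\rho(x)$ through points of differentiability, we obtain $\rho(\Gamma(e,x))\le f(\rho(x))$. ∎

**Remark.** Neither of the two lift bounds can be omitted in (ii). On every $V$, the maps $m(x)^{1/p}e$ and $M(x)^{1/p}e$ preserve order and are correct on positive multiples of $e$. Each satisfies one of the bounds.

When a functional calculus is given, we can also identify it.

**Theorem 3.8.** *For a functional calculus on $V$, the following are equivalent.*

(i) *$V$ is a JB-algebra, and the calculus is its usual one.*

(ii) *For some nonaffine continuous $f$ on an open interval $I$, the map $x\mapsto f(x)$ preserves order on $V_I$.*

(iii) *For some such $f$, the map $x\mapsto f(x)$ is convex on $V_I$.*

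(iv) *The map $x\mapsto x^2$ is continuous and neutral.*

*Proof.* Condition (i) gives (ii) with $f(t)=\sqrt t$, and (iii) with $f(t)=t^2$.

Both (ii) and (iii) are preserved by mollification. So under either condition we may assume that $f$ is smooth and $f''(t_0)\ne0$. Uniformly for $x$ in bounded sets,

$$f(t_0e+sx)=f(t_0)e+sf'(t_0)x+\tfrac12s^2f''(t_0)x^2+O(|s|^3). \tag{3.19}$$

Under (iii) we have $f''(t_0)>0$, so (3.19) shows that $x^2$ is convex. Proposition 3.4 gives (iv).

Assume (ii). If $\|x-y\|\le\delta$ with $\delta$ small, then $f(y-\delta e)\le f(x)\le f(y+\delta e)$. So $f$ is continuous on $V_I$, and $x^2$ is continuous by (3.19). Let $c\in K$ and $\rho(c)=0$. The quantity

$$\rho\big(f(t_0e+s(x+c))-f(t_0e+sx)\big)=\tfrac12s^2f''(t_0)\,\rho\big((x+c)^2-x^2\big)+O(|s|^3)$$

is nonnegative for small $s>0$ and nonpositive for small $s<0$. Its leading coefficient must vanish, which proves (iv).

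Assume (iv). The square satisfies (3.14), so it is the square of a JB-algebra by Theorem 3.3. Fix $x$, and put $B(g,h)=(gh)(x)-g(x)h(x)$, using the given calculus and the Jordan product. By Lemma 2.2 (ii), each form $\rho\circ B$ is positive semidefinite. Since $B(\mathrm{id},\mathrm{id})=0$, the Cauchy–Schwarz inequality gives $B(\mathrm{id},h)=0$ for all $h$. Thus the two calculi agree on polynomials, and hence on $C(W(x))$. ∎

We return to the FB functions. For any functional calculus, put $ab=\frac12((a+b)^2-a^2-b^2)$, so that (1.2) is defined.

**Corollary 3.9.** *Let $p>1$. Each of the following holds if and only if $V$ is a JB-algebra with its usual calculus.*

(a) *The inequality (1.4) holds.*

(b) *The calculus has the composition law, and $\phi_p(a,b)\le a$ for all $a,b\in K$.*

(c) *Squaring is continuous, and $\rho(a_+b_+)=0$ for all $a,b\in V$ and $\rho\in S$ with $\rho(a_+)=0$.*

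*In Example 2.6, each of them holds if and only if $E$ is a Hilbert space.*

*Proof.* For (a), use Theorem 3.8 and Lemma 2.2 (i). Under the composition law, the inequality in (b) is equivalent to (1.4), by the substitution $b=x^{1/p}$, $a=(y-x)^{1/p}$.

For (c), let $c\in K$ and $\rho(c)=0$. Since $0\le c^2\le\|c\|c$, we have $2\rho(cb)=\rho((b+c)^2-b^2)$. By (3.14), this number does not change when a multiple of $e$ is added to $b$. So it vanishes for all $b\in K$ if and only if it vanishes for all $b\in V$. Thus (c) is equivalent to Theorem 3.8 (iv). ∎

## 4. CONCLUDING REMARKS

The symmetric cones proposed in [11] are the largest class of finite-dimensional proper cones on which the order arguments of that paper are available. A merit function theory for other cones, such as the $\ell_r$-norm cones with $r\ne2$ in dimension at least three, can keep the trace inequality (1.3). It must do without (1.4), whichever lift of the root it uses.

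The results also bear on Segal's problem. A functional calculus gives each $x$ a probability distribution in each state, with standard deviation $\Delta_\rho(x)=(\rho(x^2)-\rho(x)^2)^{1/2}$. If

$$\Delta_\rho(x+y)\le\Delta_\rho(x)+\Delta_\rho(y)$$

for all $x,y,\rho$, then $x^2$ is convex. By Theorem 3.8, this inequality alone forces the product to be bilinear and Jordan.

Finally, Theorem 3.7 (v) is a counterpart of Kakutani's theorem [7]. There, the existence of minima makes $V$ a space of continuous functions. Here, a concave harmonic or geometric mean makes it a JB-algebra. We do not know whether the $C^2$ assumption in Theorem 3.7 (iii) can be weakened to continuity, as it can for a functional calculus.

## REFERENCES

1. E. M. Alfsen and F. W. Shultz, *Geometry of State Spaces of Operator Algebras*, Birkhäuser, Boston, 2003.
2. W. N. Anderson and R. J. Duffin, Series and parallel addition of matrices, *J. Math. Anal. Appl.*, **26** (1969), 576–594.
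3. A. Connes, Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann, *Ann. Inst. Fourier*, **24** (1974), 121–155.
4. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
5. H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras*, Pitman, Boston, 1984.
6. A. Jenčová and S. Pulmannová, Spectral order unit spaces and JB-algebras, arXiv:2208.08740.
7. S. Kakutani, Concrete representation of abstract (M)-spaces, *Ann. of Math.*, **42** (1941), 994–1024.
8. I. Kaplansky, Lattices of continuous functions, *Bull. Amer. Math. Soc.*, **53** (1947), 617–623.
9. A. Korányi, Monotone functions on formally real Jordan algebras, *Math. Ann.*, **269** (1984), 73–76.
10. F. Kubo and T. Ando, Means of positive linear operators, *Math. Ann.*, **246** (1980), 205–224.
11. S. Kum and Y. Lim, Penalized generalized Fischer–Burmeister function for SOCCP, *Taiwanese J. Math.*, **15** (2011), 1859–1870.
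12. A. Lasota and J. A. Yorke, The generic property of existence of solutions of differential equations in Banach space, *J. Differential Equations*, **13** (1973), 1–12.
13. B. Lemmens, M. Roelands and H. van Imhoff, An order theoretic characterization of spin factors, *Q. J. Math.*, **68** (2017), 1001–1017.
14. Y. Lim, Applications of geometric means on symmetric cones, *Math. Ann.*, **319** (2001), 457–468.
15. D. B. Lowdenslager, On postulates for general quantum mechanics, *Proc. Amer. Math. Soc.*, **8** (1957), 88–91.
16. S. Pan, S. Kum, Y. Lim and J.-S. Chen, On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem, *Math. Comp.*, **83** (2014), 1143–1171.
17. M. Roelands and S. Tiersma, An order-theoretic characterization of JB-algebras, arXiv:2507.09526.
18. J. J. Schäffer, Orders, gauge, and distance in faceless linear cones II, *Arch. Rational Mech. Anal.*, **67** (1978), 305–313.
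19. I. E. Segal, Postulates for general quantum mechanics, *Ann. of Math.*, **48** (1947), 930–948.
20. S. Sherman, On Segal's postulates for general quantum mechanics, *Ann. of Math.*, **64** (1956), 593–601.
21. P. Volkmann, Gewöhnliche Differentialungleichungen mit quasimonoton wachsenden Funktionen in topologischen Vektorräumen, *Math. Z.*, **127** (1972), 157–164.
22. C. Walsh, Gauge-reversing maps on cones, and Hilbert and Thompson isometries, *Geom. Topol.*, **22** (2018), 55–104.
23. Y.-S. Zhang and L.-F. Gao, A new generalized FB complementarity function for symmetric cone complementarity problems, *Commun. Math. Res.*, **32** (2016), 39–46.
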